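\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\textup{vert}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\NP}{\mathcal{NP}}

\title{Forbidden vertices and stable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo, Ahmed, Dey, and Kaibel proved that it is $\NP$-hard to find a best vertex of a polytope outside a given list, even when the polytope is given by linear inequalities. Their proof rests on the hardness of generating the vertices of an unbounded 0-1 polyhedron. We give a half-page reduction from the stable set problem whose only polyhedral ingredient is that a vertex is determined by its tight constraints. Changing one coefficient proves the vertex-generation theorem as well. We also derive consequences for approximation and for short lists.
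\end{abstract}

\section{Introduction}

We write $\VV(P)$ for the vertex set of a rational polyhedron $P$. For a finite set $V$ and $S\subseteq V$, let $\unit_S\in\{0,1\}^V$ be the characteristic vector of $S$, let $\unit_v:=\unit_{\{v\}}$, and let $x(S):=\sum_{v\in S}x_v$ for $x\in\RR^V$. Graphs are simple and have at least one node. A set of pairwise nonadjacent nodes is stable, and $\alpha(G)$ is the largest size of a stable set in $G$. Computing $\alpha(G)$ is $\NP$-hard \cite{Karp}. Our subject is the following problem of Angulo, Ahmed, Dey, and Kaibel \cite{AADK}.

\begin{definition}
An instance of the forbidden-vertices problem consists of a polytope $P\subseteq\RR^n$, a set $X\subseteq\VV(P)$, and a linear objective. The task is to find a point of $\VV(P)\setminus X$ with the least objective value, or to report that there is none.
\end{definition}

As in \cite{AADK}, we call $P$ explicit if it is given by a linear system, and implicit if it is given by a separation oracle or an extended formulation. We call $X$ explicit if it is given as a list, and implicit if it is the vertex set of a face given by a valid inequality.

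The main hardness theorem of \cite{AADK}, Theorem~11 there, says that the problem is $\NP$-hard when $P$ and $X$ are both explicit. In contrast, this case is polynomial if $|X|$ is fixed or $P$ is a 0-1 polytope \cite[Prop.~6, Thm.~16]{AADK}. Those two positive results already have short direct proofs, and we do not revisit them.

The only earlier proof of the hardness theorem that we know is the original one. It truncates an unbounded polyhedron and then invokes a theorem of Boros, Elbassioni, Gurvich, and Tiwary \cite{Boros}, which refines work of Khachiyan, Boros, Borys, Elbassioni, and Gurvich \cite{Khachiyan}. That theorem takes three steps. The vertices of a circulation polyhedron are identified with the negative cycles of a weighted digraph. A CNF formula is encoded by a digraph with six arcs for each occurrence of a literal. Finally, the cycles that jump between gadgets are shown to have nonnegative weight. Our proof needs neither these steps nor the truncation.

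The paper contains the following results.

\begin{itemize}
\item In Section~\ref{general}, we prove the hardness theorem by writing down an instance with optimal value $1/(\alpha(G)+1)$. The same instance covers the other encodings of general polytopes; see Table~\ref{encodings}. The later sections are by-products and play no part in this proof.
\item In Section~\ref{binary}, we obtain a short proof of the theorem of \cite{Boros} itself.
\item In Section~\ref{app}, we show that the problem is hard to approximate, and that it is W[1]-hard with parameter $|X|$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{ll|ll}
$P$ & $X$ & In \cite{AADK} & Here\\ \hline
Explicit & Explicit & Thm.~11 & Thm.~\ref{main}\\
Explicit or implicit & Implicit & Prop.~10 & Cor.~\ref{implicit}(a)\\
Implicit & Explicit, $|X|=1$ & Thm.~9 & Cor.~\ref{implicit}(b)
\end{tabular}
\caption{$\NP$-hardness for general polytopes. The extension complexity bounds in Thm.~9 and Prop.~10 of \cite{AADK} are not treated here.}
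\label{encodings}
\end{table}

Our tool is the textbook characterization of vertices \cite[Chapter~8]{Schrijver}. A constraint is tight at a point if it holds there with equality; in particular, equations are tight at every feasible point.

\begin{lemma}\label{tight}
Let $P$ be defined by finitely many linear equations and inequalities. A point $p\in P$ is a vertex if and only if no other point of $\RR^n$ satisfies with equality all the constraints that are tight at $p$.
\end{lemma}

\section{General polytopes}\label{general}

The idea is that forbidding a vertex can impose a complementarity condition. If $x_v\geq0$ and $y_v\geq0$ are the only constraints with slack at some vertex, then every other vertex has $x_vy_v=0$. We provide one such vertex for each node of a graph.

\begin{theorem}[{\cite[Thm.~11]{AADK}}]\label{main}
With $P$ and $X$ both explicit, the forbidden-vertices problem is $\NP$-hard. This remains true if every number in the input is $0$ or $\pm1$.
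\end{theorem}

\begin{proof}
Given a graph $G=(V,E)$, let $P_G$ be the set of $(x,y,t)\in\RR^V\times\RR^V\times\RR$ such that
\begin{align}
x_v\geq0,\quad y_v&\geq0 && \forall v\in V,\label{sign}\\
-t\leq x_v-y_v&\leq t && \forall v\in V,\label{box}\\
(x_u-y_u)+(x_v-y_v)&\leq0 && \forall\{u,v\}\in E,\label{edge}\\
x(V)+t&=1.\label{norm}
\end{align}
All variables are nonnegative, and $x_v$, $y_v$, and $t$ are at most $x_v+t\leq1$, so $P_G$ is a polytope. Its face $t=0$ is the simplex $\{(x,x,0)\mid x\geq0,\ x(V)=1\}$. Let $X_G\subseteq\VV(P_G)$ consist of the vertices $r^v:=(\unit_v,\unit_v,0)$, $v\in V$, of this face. Both the system and the list can be written in polynomial time, so it suffices to prove
\begin{equation}\label{value}
\min\{t\mid (x,y,t)\in\VV(P_G)\setminus X_G\}=\frac{1}{\alpha(G)+1}.
\end{equation}

Let $p=(x,y,t)\in\VV(P_G)\setminus X_G$. Every constraint is tight at $r^v$ except $x_v\geq0$ and $y_v\geq0$. Since $p\neq r^v$, Lemma~\ref{tight} shows that one of these two is tight at $p$. Hence $y$ vanishes on $S:=\{v\in V\mid x_v>0\}$. Then $S$ is stable by \eqref{edge}, and $x_v\leq t$ for $v\in S$ by \eqref{box}. Therefore
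\begin{equation}\label{count}
1=x(S)+t\leq(|S|+1)\,t\leq(\alpha(G)+1)\,t.
\end{equation}

Conversely, let $S$ be a maximum stable set and let
$$p^S:=\frac{1}{|S|+1}\,(\unit_S,\unit_{V\setminus S},1).$$
At this point, $x_v-y_v$ equals $t$ on $S$ and $-t$ outside $S$. No edge has both ends in $S$, so $p^S\in P_G$. The constraints \eqref{sign} and \eqref{box} that are tight at $p^S$, read as equations, force $x=t\unit_S$ and $y=t\unit_{V\setminus S}$, and then \eqref{norm} determines $t$. Thus $p^S$ is a vertex. It has $t=1/(\alpha(G)+1)>0$, so it lies outside $X_G$, and \eqref{value} follows.
\end{proof}

The ingredients have precedents. Splitting a variable into two nonnegative parts is known to create a trivial extreme ray and to leave all other extreme rays complementary. This is used to compute elementary modes by Gagneur and Klamt \cite{Gagneur} and circuits by Borgwardt and Viss \cite[Thms.~3 and~4]{Borgwardt}. Using a list of obvious vertices to force combinatorial choices goes back to the short negative cycles of \cite{Khachiyan,Boros}. For $t>0$, constraints \eqref{box} and \eqref{edge} are the usual edge relaxation of the stable set problem \cite{NT} in the variables $\frac12+\frac{x_v-y_v}{2t}$. The reduction is also close in spirit to the hardness of maximizing the 1-norm over a polytope \cite{Mangasarian} and of finding a best vertex of an unbounded polyhedron \cite{Fukuda}. The contribution here is to combine these ideas into the identity \eqref{value}.

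The other encodings can be handled with the same polytope.

\begin{corollary}\label{implicit}
The forbidden-vertices problem is $\NP$-hard when
\begin{itemize}
\item[(a)] $X$ is implicit, whether $P$ is explicit or implicit;
\item[(b)] $P$ is given by an extended formulation and $|X|=1$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), recall that $X_G$ is the vertex set of the face defined by $t\geq0$, and note that a linear system provides a separation oracle.

For (b), let $P'$ be the image of $P_G$ under $\pi(x,y,t):=(x-y,t)$, with coordinates $(z,t)$. The face $t=0$ of $P'$ is the single vertex $0$, which we forbid. Any other vertex of $P'$ is the image of a vertex of $P_G$ outside $X_G$, and so has $t\geq1/(\alpha(G)+1)$. Now let $S$ be a maximum stable set. The equations $z_v=t$ for $v\in S$ and $z_v=-t$ for $v\notin S$ define a face of $P'$ that lies on a line. A preimage in $P_G$ of any point of this face has $x_v\geq t$ on $S$, and hence $t\leq1/(\alpha(G)+1)$ by \eqref{norm}. Equality holds at $\pi(p^S)$, which is thus an endpoint of the face and a vertex of $P'$. So the optimal value is again $1/(\alpha(G)+1)$.
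\end{proof}

\section{0-1 polyhedra}\label{binary}

We now turn to the result from which Theorem~\ref{main} was originally deduced. It is due to \cite{Boros}, and without the 0-1 condition to \cite{Khachiyan}. To prove it, we change the coefficient of $t$ in \eqref{norm}.

\begin{theorem}[\cite{Boros}]\label{generation}
Given a linear system defining a polyhedron $Q$ and a list $X\subseteq\VV(Q)$, deciding whether $Q$ has a vertex outside $X$ is $\NP$-hard, even if all vertices of $Q$ are binary.
\end{theorem}

\begin{proof}
We start from the standard graph $G=(V,E)$ of a CNF formula with $k\geq1$ nonempty clauses; cf.\ \cite{Karp}. Its nodes are the occurrences of literals, and two nodes are adjacent if they are complementary or lie in the same clause. Then $\alpha(G)\leq k$, with equality exactly when the formula is satisfiable. Let $Q$ be defined by \eqref{sign}--\eqref{edge} and
\begin{equation}\label{tilt}
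x(V)-(k-1)\,t=1.
\end{equation}
The face $t=0$ is the same as for $P_G$, so $X_G\subseteq\VV(Q)$. If $S$ is a stable set of size $k$, then $(\unit_S,\unit_{V\setminus S},1)$ is a further vertex: it is feasible, its tight constraints force $x=t\unit_S$ and $y=t\unit_{V\setminus S}$, and then \eqref{tilt} gives $t=1$.

Conversely, let $p=(x,y,t)\in\VV(Q)\setminus X_G$, and let $S$ and $T$ be the supports of $x$ and $y$. Comparing $p$ with the points $r^v$ as before, we find that $S\cap T=\varnothing$, that $S$ is stable, and that $x_v\leq t$ on $S$. So \eqref{tilt} gives $1\leq(|S|-k+1)\,t$. As $t\geq0$ and $|S|\leq k$, we get $t>0$ and $|S|=k$, and the formula is satisfiable.

It remains to see that $p$ is binary. The point $p':=(\unit_S,\unit_T,1)$ satisfies \eqref{tilt}. Passing from $p$ to $p'$ replaces each of $x_v$, $y_v$, $t$, and $x_v-y_v$ by its sign in $\{0,\pm1\}$. A tight constraint among \eqref{sign}--\eqref{edge} says that one of these numbers is zero, or that two of them are equal or opposite. It therefore stays tight at $p'$, and Lemma~\ref{tight} yields $p=p'$.
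\end{proof}

The last step is a form of the classical half-integrality of the edge relaxation; see \cite{NT}.

\section{Applications}\label{app}

\subsection{Approximation}

Zuckerman \cite{Zuckerman} proved that, for each $\varepsilon>0$, approximating $\alpha(G)$ within a factor of $|V|^{1-\varepsilon}$ is $\NP$-hard. Our reduction preserves this bound.

\begin{proposition}
For each $0<\varepsilon<1$, approximating the forbidden-vertices problem within a factor of $|X|^{1-\varepsilon}$ is $\NP$-hard, even if $P$ and $X$ are explicit and the objective is positive on $\VV(P)\setminus X$.
\end{proposition}

\begin{proof}
Let $\rho:=|X_G|^{1-\varepsilon}=|V|^{1-\varepsilon}$, and suppose that $(x,y,t)\in\VV(P_G)\setminus X_G$ has $t\leq\rho/(\alpha(G)+1)$. The support $S$ of $x$ is stable, and \eqref{count} gives $|S|+1\geq(\alpha(G)+1)/\rho$. Replacing $S$ by a single node if it is empty, we obtain a stable set of size at least $\alpha(G)/(2\rho)$. Since $2\rho\leq|V|^{1-\varepsilon/2}$ for large $|V|$, the claim follows from \cite{Zuckerman}.
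\end{proof}

\subsection{Short lists}

Explicit instances of encoding length $L$ can be solved in time $L^{\mathcal O(|X|+1)}$ by \cite[Prop.~6]{AADK}. A variant of $P_G$ shows that this exponent is unlikely to be improved. We use two facts about deciding whether a graph on $N$ nodes has a stable set of size $k$. This problem is W[1]-hard with parameter $k$ \cite{Downey}. Under the exponential time hypothesis (ETH), it cannot be solved in time $g(k)N^{o(k)}$ for any computable function $g$ \cite{Chen}.

\begin{proposition}
With $P$ and $X$ both explicit, the forbidden-vertices problem is W[1]-hard with parameter $|X|$. Under ETH, it cannot be solved in time $g(|X|)L^{o(|X|)}$ for any computable function $g$.
\end{proposition}

\begin{proof}
Given a graph $H$ and $k\geq1$, let $V_1,\ldots,V_k$ be disjoint copies of the node set of $H$. Form $G$ on their union by making each $V_i$ a clique and joining any two copies of equal or adjacent nodes of $H$. Then $\alpha(G)=k$ if and only if $\alpha(H)\geq k$.

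In \eqref{sign}--\eqref{edge}, replace all $x_v$ with $v\in V_i$ by one variable $\xi_i$, and replace \eqref{norm} by $\sum_{i=1}^k\xi_i+t=1$. The result is again a polytope. Its face $t=0$ is a simplex with the $k$ vertices $(\unit_i,\unit_{V_i},0)$, which we forbid. We claim that the least value of $t$ on the remaining vertices is still $1/(\alpha(G)+1)$.

The $i$-th forbidden vertex has slack only in $\xi_i\geq0$ and in $y_v\geq0$ for $v\in V_i$. By Lemma~\ref{tight}, at any remaining vertex we can choose, for each $i$ with $\xi_i>0$, a node $v\in V_i$ with $y_v=0$. The chosen nodes form a stable set by \eqref{edge}, and $\xi_i\leq t$ by \eqref{box}. Hence $1\leq(\alpha(G)+1)\,t$.

Conversely, let $S$ be a maximum stable set, so that $|S\cap V_i|\leq1$ for all $i$. Impose $y_v=0$ and $\xi_i-y_v=t$ for $v\in S\cap V_i$, impose $\xi_i-y_v=-t$ for $v\in V_i\setminus S$, and impose $\xi_i=0$ if $S\cap V_i=\varnothing$. Together with the normalization, these equations have a unique solution. It is feasible and has $t=1/(\alpha(G)+1)$, so it is a vertex that is not forbidden. This proves the claim. Since $|X|=k$ and the instance has size polynomial in $k$ and the size of $H$, both assertions follow.
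\end{proof}

\end{document}
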